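\documentclass[envcountsame]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\ex}{\mathrm{ext}}
\newcommand{\inn}{\mathrm{int}}

\begin{document}

\title{Non-Confluent NLC Graph Grammar Inference by Separating
One Inset from One Outset}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In graph grammar inference one looks for a grammar that accounts for
a given graph. Blockeel and Brijder characterized, by three conditions
on labels, when a single node label controlled (NLC) rule can generate
a given sequence of disjoint isomorphic subgraphs of a graph. We give
a short, self-contained proof of their theorem. We exhibit a set $Q$
of pairs of nodes on which every derivation of the graph has to consult
the embedding relation, and show that a rule exists iff adjacency on
$Q$ is determined by the labels. The three conditions are the three
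terms in the expansion of this single condition.
\end{abstract}

\section{Introduction}
The task of grammar inference is to recover a grammar from what it has
generated. For graphs, a basic instance arises when a graph $G$
contains several copies of a graph $S$. One would like to shrink each
copy to a node, and to have one rule that restores $G$ from the result.

For node label controlled (NLC) graph grammars \cite{ER}, Blockeel and
Nijssen \cite{BN} settled the case where the copies do not touch: a
rule exists iff two sets of label pairs, the inset and the outset, are
disjoint. When copies touch, the order in which they are generated
matters. For this case Blockeel and Brijder \cite[Section~6]{BB}
obtained a characterization by three conditions. Their proof rests on
four lemmas. These describe the suitable embedding relations for one
copy, for two copies and for $n$ copies, and decide existence for two
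copies. The descriptions for touching copies contain disjunctive
constraints, against which the three conditions are then checked in
both directions.\footnote{There is a later journal article \cite{BBj}
on this problem. We had access only to its abstract, so our comparisons
refer to \cite{BB}. We know of no independent proof.}

In this paper we prove the theorem without describing the suitable
embedding relations, and without passing through one or two copies.
We show that, for touching copies too, a rule exists iff one inset is
disjoint from one outset. All that changes is the set $Q$ of pairs of
nodes from which they are computed. Two ingredients are taken from
\cite{BB}: the observation that an edge between two copies is made in
two steps, and the embedding relation that serves as a witness. Our
contribution is the set $Q$ and the resulting direct argument. No
earlier result is assumed.

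\section{Notation and Terminology}
Graphs are finite, simple and undirected, and each node $x$ has a label
$l(x)$ from a finite set $L$. Subgraphs are induced, and isomorphisms
preserve labels. For $W \subseteq V(G)$, we let $N_G(W)$ be the set of
nodes outside $W$ with a neighbor in $W$. Two disjoint subgraphs
\emph{touch} if some edge joins them (see Remark~\ref{rem_touch}).

We say that an ordered pair $(x,y)$ of nodes is an edge if $x$ and $y$
are adjacent, and we write $l(x,y) = (l(x),l(y))$. For
$R \subseteq L \times L$, we let $\pi_2(R)$ be the set of second
components of the pairs in $R$.

\section{NLC Graph Grammars}
An NLC \emph{rule} $N \rightarrow S/E$ consists of a label $N \in L$,
a graph $S$, and an \emph{embedding relation} $E \subseteq L \times L$.
It is applied to a node $v$ labelled by $N$ as follows. The node $v$ is
deleted, a copy of $S$ is added, and a new node $x$ is joined to an old
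node $y$ iff $y$ was a neighbor of $v$ and $l(x,y) \in E$. Adjacency
among the remaining old nodes does not change.

From now on we fix a graph $G$ and a sequence $C = (S_1,\ldots,S_n)$ of
pairwise disjoint subgraphs of $G$, each isomorphic to $S$. As in
\cite{BB}, the non-terminal $N$ does not occur in $S$. We also take it
not to occur elsewhere in $G$ (Remark~\ref{rem_N} covers the other
case). We write $W_i = V(S_i)$ for $1 \leq i \leq n$, and $W_0$ for the
set of all other nodes of $G$.

\begin{definition}\rm
A relation $E \subseteq L \times L$ is \emph{compatible} for $C$ if $G$
can be obtained from some graph by $n$ applications of
$N \rightarrow S/E$, of which the $i$th creates $S_i$.
\end{definition}

\begin{example}\label{ex_run}
Let $G$ consist of a triangle on $z,a_1,b_1$ and a path $a_1,b_2,a_2$,
where $a_1,a_2$ have label $a$ and $b_1,b_2,z$ have label $b$. Let
$S_i$ be the subgraph on $\{a_i,b_i\}$. Then
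$E = \{(a,b),(b,b),(b,a),(a,N)\}$ is compatible for $(S_1,S_2)$.
Indeed, start with a path $z,v_1,v_2$, where $v_1,v_2$ have label $N$.
Replacing $v_1$ gives the triangle, with $v_2$ attached to $a_1$ only.
Replacing $v_2$ then gives $G$.
\end{example}

\section{Known notions: Insets and outsets}
In this section we collect the definitions from \cite{BN,BB} that are
needed to state the theorem.

\begin{definition}\rm
Let $P$ be a set of ordered pairs of nodes of $G$. Its \emph{inset} and
\emph{outset} are
\begin{align*}
I_P &= \{ l(x,y) \mid (x,y) \in P \text{ is an edge of } G \},\\
O_P &= \{ l(x,y) \mid (x,y) \in P \text{ is not an edge of } G \}.
\end{align*}
\end{definition}
Thus $I_P \cap O_P = \emptyset$ says that, for the pairs in $P$,
adjacency is determined by the labels.

The \emph{directed touching graph} $D$ has an arc $e = (S_i,S_j)$,
written $e \in D$, whenever $i<j$ and $S_i$ touches $S_j$. For such an
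arc, $I_e$ and $O_e$ denote the inset and outset of
$W_j \times (W_i \cap N_G(W_j))$, and $O_{(e)}$ denotes the outset of
$W_j \times W_i$. These two products contain the same edges, so $I_e$
is also the inset of $W_j \times W_i$. Now put
$$
Q_\ex = \bigcup_{j=1}^n W_j \times (W_0 \cap N_G(W_j)),
\qquad
Q_\inn = \bigcup_{(S_i,S_j) \in D} W_j \times W_i,
$$
and denote their insets and outsets by $I_\ex, O_\ex$ and
$I_\inn, O_\inn$. In the notation of \cite{BB},
$$
I_\ex = I_{[S_1,\ldots,S_n]}, \quad
O_\ex = O_{[S_1,\ldots,S_n]}, \quad
I_\inn = \bigcup_{e \in D} I_e, \quad
O_\inn = \bigcup_{e \in D} O_{(e)}.
$$

\section{Sequences of touching graphs}
In this section we define the set $Q$ and prove the theorem. Call
$(x,y)$ a \emph{cross pair} if $x \in W_j$ and $y \in W_i$ with
$0 \leq i < j \leq n$. Any two nodes from different sets $W_i$ form a
cross pair in exactly one order.

\begin{definition}\label{def_Q}\rm
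Let $B = \pi_2(I_\inn)$ and
$Q = Q_\ex \cup \{ (x,y) \in Q_\inn \mid l(y) \in B \}$.
\end{definition}

The set $Q$ consists of cross pairs, and it contains every cross pair
$(x,y)$ that is an edge of $G$. Indeed, such a pair lies in $Q_\ex$ if
$y \in W_0$, and otherwise it lies in $Q_\inn$ and has
$l(x,y) \in I_\inn$.

\begin{lemma}\label{lem_Q}
Some $E$ is compatible for $C$ iff $I_Q \cap O_Q = \emptyset$.
\end{lemma}
\begin{proof}
The rule creates no node labelled by $N$. Hence we need only consider
start graphs $F$ that consist of the subgraph of $G$ on $W_0$, further
nodes $v_1,\ldots,v_n$ labelled by $N$, and some edges at these nodes.
Given any such $F$ and any $E$, replace $v_1,\ldots,v_n$ by
$S_1,\ldots,S_n$ in this order. The result is a graph $H$ on $V(G)$
that agrees with $G$ inside each $W_i$. So $H = G$ iff they agree on
the cross pairs.

Call a cross pair $(x,y) \in W_j \times W_i$ \emph{exposed} if $y$ is a
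neighbor of $v_j$ at the moment when $v_j$ is replaced. No step changes
adjacency among the nodes that survive it. Therefore the definition of
a step, applied to step $j$ and (if $i>0$) to step $i$, gives the
following.
\begin{enumerate}
\item[(i)] The pair is an edge of $H$ iff it is exposed and
$l(x,y) \in E$.
\item[(ii)] If $i=0$, it is exposed iff $(v_j,y)$ is an edge of $F$.
If $i>0$, it is exposed iff $(v_j,v_i)$ is an edge of $F$ and
$(l(y),N) \in E$.
\end{enumerate}

Suppose that $H = G$. By (i), all cross pairs that are edges of $G$ are
exposed. So, by (ii), we have $B \times \{N\} \subseteq E$, and $F$ has
the edges
\begin{equation}\tag{$*$}
(v_j,y) \text{ for } y \in W_0 \cap N_G(W_j),
\qquad
(v_j,v_i) \text{ for } (S_i,S_j) \in D.
\end{equation}
By (ii) again, all of $Q$ is exposed. Now (i) gives $I_Q \subseteq E$
and $E \cap O_Q = \emptyset$, and hence $I_Q \cap O_Q = \emptyset$.

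Conversely, suppose that $I_Q \cap O_Q = \emptyset$. Let the edges of
$F$ at $v_1,\ldots,v_n$ be exactly those in ($*$), and let
$E = I_Q \cup (B \times \{N\})$. As $N$ does not occur in $G$, we have
$E \cap O_Q = \emptyset$, and $(b,N) \in E$ iff $b \in B$. By (ii), the
set of exposed pairs is exactly $Q$. By (i), a pair in $Q$ is then an
edge of $H$ iff it is an edge of $G$, while a cross pair outside $Q$ is
an edge of neither. Thus $H = G$.
\qed
\end{proof}

The theorem of Blockeel and Brijder follows by writing out
$I_Q \cap O_Q$.

\begin{theorem}\label{th_main}
Some $E \subseteq L \times L$ is compatible for $C$ iff
\begin{align}
(I_\ex \cup I_\inn) \cap O_\ex &= \emptyset, \label{c1}\\
\pi_2(I_\inn) \cap \pi_2(I_\ex \cap O_\inn) &= \emptyset,
  \text{ and} \label{c2}\\
I_\inn \cap O_\inn &= \emptyset. \label{c3}
\end{align}
In that case we also have
$(I_\ex \cup I_\inn) \cap \bigcup_{e \in D} O_e = \emptyset$.
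\end{theorem}
\begin{proof}
Since $I_\inn \subseteq L \times B$, Definition~\ref{def_Q} gives
$$
I_Q = I_\ex \cup I_\inn, \qquad
O_Q = O_\ex \cup (O_\inn \cap (L \times B)),
$$
and $I_Q \cap O_Q$ is the union of the three sets
$$
(I_\ex \cup I_\inn) \cap O_\ex, \qquad
I_\ex \cap O_\inn \cap (L \times B), \qquad
I_\inn \cap O_\inn.
$$
These are empty iff (\ref{c1}), (\ref{c2}) and (\ref{c3}) hold,
respectively, so Lemma~\ref{lem_Q} gives the equivalence. For
$e = (S_i,S_j) \in D$, every node of $W_i \cap N_G(W_j)$ has its label
in $B$. Hence $O_e \subseteq O_Q$, which gives the last statement.
\qed
\end{proof}

\begin{example}
We return to Example~\ref{ex_run}. For the order $(S_1,S_2)$ we have
$B = \{a\}$ and $Q = \{(a_1,z),(b_1,z),(a_2,a_1),(b_2,a_1)\}$. The sets
$I_Q = \{(a,b),(b,b),(b,a)\}$ and $O_Q = \{(a,a)\}$ are disjoint, and
the proof of Lemma~\ref{lem_Q} yields the relation $E$ seen before. For
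the order $(S_2,S_1)$ we have $B = \{b\}$. Now $Q$ contains the edge
$(b_1,z)$ and the non-edge $(b_1,b_2)$, which carry the same labels.
So no relation is compatible for this order.
\end{example}

We close this section with two remarks on our conventions. They are
not needed for the proof. They show that the theorem fails if either
convention is dropped, and what remains true in that event.

\begin{remark}\label{rem_touch}
The definition printed in \cite[Section~2]{BB} also counts two
subgraphs as touching when they merely have a common neighbor. The
first proof in \cite[Section~5]{BB}, however, treats subgraphs with no
edge between them as non-touching, and we have followed this reading.
With the printed definition the ``only if'' part is false. Let
$S_1,S_2,S_3$ be the consecutive nodes of a three-node path, all
labelled by $a$. Then $\{(a,a),(a,N)\}$ is compatible, but the extra
arc $(S_1,S_3)$ would put $(a,a)$ in $I_\inn \cap O_\inn$. The other
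parts of Theorem~\ref{th_main} carry over to the printed definition,
because an extra arc $e$ has $I_e = O_e = \emptyset$ and can only
enlarge $O_\inn$.
\qed
\end{remark}

\begin{remark}\label{rem_N}
If nodes of $W_0$ may have label $N$, then the ``if'' part is false.
Let $G$ be the path $z,b_1,a_1,a_2,b_2$ with labels $N,b,a,a,b$, and
let $W_i = \{a_i,b_i\}$ for $i = 1,2$. Then $I_\ex = \{(b,N)\}$,
$O_\ex = \{(a,N)\}$, $I_\inn = \{(a,a)\}$ and
$O_\inn = \{(a,b),(b,a),(b,b)\}$, so (\ref{c1})--(\ref{c3}) hold. But
the edge $(a_2,a_1)$ forces $(a,N) \in E$, and the edge $(b_1,z)$
forces $z$ to be a neighbor of $v_1$. Together they create the unwanted
edge $(a_1,z)$.

Our argument gives the correct criterion for this case too. In
Definition~\ref{def_Q}, add to $B$ all $b$ with $(b,N) \in I_\ex$. Then
some $E$ is compatible iff
$$
(I_Q \cup (B \times \{N\})) \cap O_Q = \emptyset.
$$
Indeed, the added pairs $(b,N)$ lie in every compatible $E$ by (i), so
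the proof of necessity still gives
$I_Q \cup (B \times \{N\}) \subseteq E$ and $E \cap O_Q = \emptyset$.
The proof of sufficiency used the absence of $N$ for two facts only.
The first is now the hypothesis, and the second holds by the choice of
$B$. As enlarging $B$ can only enlarge $Q$, this criterion still
implies (\ref{c1})--(\ref{c3}) and the last statement of
Theorem~\ref{th_main}.
\qed
\end{remark}

\section{Discussion}
We have shown that the characterization of \cite{BB} is a single
separation condition, of the same form as the one in \cite{BN}. The
difficulty with touching subgraphs is that an edge may be absent for
two reasons: the pair was not exposed, or its labels are not in $E$.
Lemma~\ref{lem_Q} removes this choice. Every derivation of $G$ along
$C$ exposes all of $Q$, and nothing outside $Q$ has to be exposed.

The argument uses that $N$ does not occur in $S$, so that at most two
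steps bear on any pair of nodes. It does not address the recursive
rules proposed for further study in \cite{BB}, where the number of such
steps is unbounded.

\end{document}
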